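\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\title{Separating interaction from heterogeneity in one Gibbs point pattern: identifiability, strong consistency and minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-range Gibbs point process is observed once, in a cube of side $n$. Its log-activity $V$ is unknown and may vary arbitrarily fast. If the local suprema of $|V|$ have lighter than Gaussian tails, the law of the process determines all real-valued potentials of finite order. In the stationary pairwise case, counts of isolated pairs of clusters give a strongly consistent estimator. For bounded, repulsive, H\"older pair potentials this estimator attains the minimax rate. That rate is $(\log n)^{-1/2}$ for bounded $V$, and $\Lambda(\sqrt{\log n})/\log n$ when the local exponential moments of $V$ are bounded by $e^{\Lambda(t)}$, with $\Lambda$ between linear and quadratic. For bounded $V$ and bounded, repulsive, H\"older potentials of order at most $q$, the minimax rate for the $j$-body potential is $(\log n)^{-(j-1)/q}$. Identifiability fails under Gaussian tails. With a hard core it fails even when $V$ is arbitrarily small.
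\end{abstract}

\textbf{Keywords:} non-parametric estimation, pair potential, Papangelou conditional intensity, random environment, identifiability, strong uniform consistency, minimax rate.

\section{Introduction}

Gibbs point processes explain a point pattern by two causes. The activity describes how favourable each location is, and the potentials describe how the points act on each other. In forestry, ecology or epidemiology the second cause is often the object of the study, while the first is unobserved. Bartlett \cite{Bar} showed that a clustering mechanism and a random intensity can produce the same process. It is therefore customary to give the activity a parametric form, or to assume that it varies slowly on the scale of the interaction.

This paper determines what can be learned about the potentials without either assumption. For finite-range potentials of finite order and without hard core, the two causes can be separated as soon as the log-activity has lighter than Gaussian tails. We construct a strongly consistent estimator of the pair potential, and we find the minimax rates for bounded repulsive H\"older potentials. These rates are logarithmic, and their exponents depend neither on the dimension nor on the smoothness of the potential. Counterexamples show that the tail condition and the absence of a hard core are both needed. No mixing or uniqueness condition is used.

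The frequentist theory of non-parametric potential estimation has been developed for a constant activity. Diggle, Gates and Stibbard \cite{DGS} used the Percus--Yevick approximation. Morsli \cite{Mor}, following the activity estimator of \cite{CM}, proposed a kernel estimator built from isolated pairs of points. Ba, Coeurjolly and Cuevas-Pacheco \cite{BCC} proved consistency and asymptotic normality of a series estimator, and raised the problem of letting the activity be an unknown function of space. For a varying activity there are parametric results \cite{BC}, and Bayesian methods with a shot noise \cite{BM} or log Gaussian \cite{VMG} activity.

Our starting point is the isolated pair of \cite{Mor}. Its frequency is $e^{-\gamma(r)}$, where $\gamma$ is the pair potential, times a second moment of the activity. In a heterogeneous environment this moment is an unknown function of the distance $r$. We replace each point of the pair by a tight cluster of $k$ points. The potential then contributes $e^{-k^2\gamma(r)}$, while the environment contributes only $e^{o(k^2)}$. The noise level in Gaussian deconvolution is identified in an analogous way \cite{BuM}. The lower bounds combine the Hubbard--Stratonovich transformation \cite{Hub} with moment matching by duality, in the spirit of \cite{LNS,WY}. The main step is to imitate a smooth interaction exactly, by a bounded random environment, on all configurations with at most $k$ points per interaction range.

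Section \ref{s:not} fixes the notation and Section \ref{s:ex} gives examples. Section \ref{s:main} states the results. Identifiability is proved in Section \ref{s:id}, consistency and the upper bounds in Section \ref{s:up}, and the lower bounds and counterexamples in Section \ref{s:low}.

\section{Basic notation and definitions}\label{s:not}

Let $d\ge1$, let $W_n=[0,n]^d$ for integers $n$, and let $o$ be the origin. Configurations are locally finite subsets of $\R^d$, and $\bx(B)$ is the number of points of $\bx$ in $B$. The letters $c,C$ denote positive constants which may change from line to line.

The \emph{potentials} $U_2,\dots,U_q$ are symmetric measurable functions of $2,\dots,q$ points with values in $(-\infty,\infty]$. They vanish on sets of diameter larger than $R$, a known upper bound for the range. The energy of a finite configuration is
\[
H(\bx)=\sum_{j=2}^q\ \sum_{\by\subset\bx,\ |\by|=j}U_j(\by).
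\]
We write $H(\bx\mid\bx')$ for the same sum over the subsets of $\bx\cup\bx'$ that meet $\bx$. In the \emph{pairwise} case, $q=2$ and $U_2(x,y)=\gamma(\|x-y\|)$.

The \emph{environment} $V$ is a locally bounded measurable function on $\R^d$, or a jointly measurable random field with such paths. The Papangelou conditional intensity is
\[
\lambda(u,\bx)=\exp\big(V(u)-H(u\mid\bx)\big).
\]
A point process $\bX$ is \emph{Gibbs in $D\subset\R^d$} if, given $V$, it satisfies the Georgii--Nguyen--Zessin (GNZ) formula with this $\lambda$ at the locations $u\in D$. By iteration, for $h\ge0$,
\begin{equation}\label{gnz}
\E\sum^{\neq}_{\bx\in(\bX\cap D)^k}h(\bx,\bX\setminus\bx,V)
=\E\int_{D^k}h(\bx,\bX,V)\,e^{\sum_aV(x_a)-H(\bx\mid\bX)}\dd\bx .
\end{equation}
Equivalently \cite{NZ}, for bounded $Q\subset D$ and given $V$ and $\bX\setminus Q$, the $k$-point configurations $\bX\cap Q=\bx$ have density
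\begin{equation}\label{dlr}
\frac{\pi_Q}{k!}\exp\Big(\sum_aV(x_a)-H(\bx\mid\bX\setminus Q)\Big),
\end{equation}
where $\pi_Q\in(0,1]$ is the conditional probability that $Q$ is empty. For non-negative potentials, $\pi_Q\ge\exp(-\int_Qe^V)$. The boundary is \emph{free} if $\bX\subset D$.

For $z\in\Z^d$, let $V_z^*$ be the essential supremum of $|V|$ on $z+[0,1]^d$.

\paragraph{Condition T.} For every $z$, $\log\E\exp(tV_z^*)=o(t^2)$ as $t\to\infty$.

\medskip
A \emph{gauge} is a function $\Lambda:[1,\infty)\to(0,\infty)$ such that $\Lambda(t)/t$ is non-decreasing and $\Lambda(t)/t^2$ is non-increasing. We let $\mathcal V_n(\Lambda)$ be the set of deterministic environments such that
\[
n^{-d}\sum_{z\in\{0,\dots,n-1\}^d}\exp(tV_z^*)\le e^{\Lambda(t)}\qquad\text{for all integers }t\ge1,
\]
and we put
\[
\varepsilon_n=\frac{\Lambda(\sqrt{\log n})}{\log n}.
\]

\section{Examples of potentials and environments}\label{s:ex}

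\begin{enumerate}
\item The Strauss and piecewise Strauss processes without hard core have bounded step functions $\gamma\ge0$.
\item The truncated Lennard-Jones potential $\gamma(r)=(\theta^{12}r^{-12}-\theta^6r^{-6})\one(r\le R)$ is unbounded and partly attractive. It is covered by Theorem \ref{t:id} and the first part of Theorem \ref{t:sc}.
\item The triplets process has $q=3$, with $U_3$ constant on triples of diameter at most $R$.
\item For $\Lambda(t)=Bt$, the class $\mathcal V_n(\Lambda)$ consists of all measurable $V$ with $|V|\le B$ almost everywhere on $W_n$. Here $\varepsilon_n=B(\log n)^{-1/2}$.
\item A bound on the $V_z^*$ in the Orlicz norm of $\exp(x^p)-1$, $p\ge2$, gives a gauge $\Lambda(t)=Bt^{p/(p-1)}$ by Young's inequality. Here $\varepsilon_n=B(\log n)^{-(p-2)/(2p-2)}$, which tends to zero only if $p>2$.
\end{enumerate}

\section{Main results}\label{s:main}

The first result requires neither stationarity nor continuity.

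\begin{theorem}\label{t:id}
Let $\bX$ and $\bX'$ be Gibbs in $\R^d$, with real-valued finite-range potentials $(U_j)_{j\le q}$ and $(U_j')_{j\le q}$, and with environments $V$ and $V'$ satisfying Condition T. If $\bX$ and $\bX'$ have the same law, then $U_j=U_j'$ almost everywhere for $2\le j\le q$. If moreover $|V|$ and $|V'|$ are bounded by a constant, then $(\bX,e^{V(u)}\mathrm du)$ and $(\bX',e^{V'(u)}\mathrm du)$ have the same law.
\end{theorem}

We now define the estimator for the pairwise case. Let $A=\lceil4R\rceil+8$. Consider those cubes $Q_i=2Ai+[0,A)^d$, $i\in\Z^d$, that lie in $W_n$, and let $c_i$ be their centres. Put $\rho_k=e^{-k}$ and
\[
\mathcal R_k=\{3\rho_k,4\rho_k,\dots\}\cap(0,R+3\rho_k].
\]
For $s\in\mathcal R_k\cup\{R+1\}$, let $T_k(s)$ be the number of cubes $Q_i$ that contain exactly $k$ points in the ball $B(c_i,\rho_k)$, exactly $k$ points in $B(c_i+se_1,\rho_k)$, and no other point.

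Let $\widehat k$ be the largest integer $1\le k\le\sqrt{\log n}$ for which all these counts are at least $\sqrt n$. For $r\in(0,R]$, let $[r]_k$ be the smallest element of $\mathcal R_k$ that is at least $r$, and set
\begin{equation}\label{est}
\widehat\gamma_n(r)=\frac1{\widehat k^{\,2}}\log\frac{T_{\widehat k}(R+1)}{T_{\widehat k}([r]_{\widehat k})}.
\end{equation}
If there is no such $k$, set $\widehat\gamma_n=0$. The estimator depends only on the data and on $R$.

We call $\gamma$ \emph{admissible} if it is bounded below, and bounded on $[r,\infty)$ for every $r>0$. Fix an interval $[r_1,r_2]\subset(0,R)$.

\begin{theorem}\label{t:sc}
Let $\bX$ be pairwise Gibbs in $\R^d$ with admissible $\gamma$. Suppose that $(V,\bX)$ is stationary and that $V$ satisfies Condition T.
\begin{enumerate}
\item Almost surely, $\widehat\gamma_n(r)\to\gamma(r)$ at every continuity point $r\in(0,R]$ of $\gamma$.
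\item Suppose also that $\gamma$ is bounded, that it is H\"older continuous near $[r_1,r_2]$, and that $\E e^{tV_o^*}\le e^{\Lambda(t)}$ for a gauge $\Lambda$ and all integers $t\ge1$. Then
\[
\sup_{r_1\le r\le r_2}|\widehat\gamma_n(r)-\gamma(r)|=\mathcal O_{a.s.}(\varepsilon_n).
\]
\end{enumerate}
\end{theorem}

For $0<\alpha\le1$ and $M>0$, let $\Gamma$ be the class of pair potentials with values in $[0,M]$ that are $\alpha$-H\"older with constant $M$ on $(0,R)$. In the next two theorems, the infimum is over all estimators based on $\bX\cap W_n$. The supremum also runs over all processes that are Gibbs in $W_n$ with the given environment and potentials.

\begin{theorem}\label{t:mm}
For every gauge $\Lambda$ there are $c,C>0$ such that, for large $n$,
\[
c\,\varepsilon_n\le\inf_{\widetilde\gamma}\ \sup_{\gamma\in\Gamma,\ V\in\mathcal V_n(\Lambda)}\E\sup_{r_1\le r\le r_2}|\widetilde\gamma(r)-\gamma(r)|\le C\,\varepsilon_n .
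\]
The upper bound is attained by $\widehat\gamma_n$. The lower bound holds already at a single $r$, for the free boundary, and for potentials that are $C^\infty$ on $(0,R)$. In particular, uniformly consistent estimation is possible if and only if $\Lambda(t)=o(t^2)$.
\end{theorem}

Let $\mathcal U_q$ be the class of translation invariant potentials $(U_2,\dots,U_q)$ with values in $[0,M]$ that are $\alpha$-H\"older with constant $M$ on the tuples of diameter less than $R$, coincident points included.

\begin{theorem}\label{t:q}
Let $2\le j\le q$ and $B>0$, and let $x_1,\dots,x_j$ be distinct points with diameter less than $R$. Then, as $n\to\infty$,
\[
\inf_{\widetilde U}\ \sup_{U\in\mathcal U_q,\ |V|\le B}\E\big|\widetilde U-U_j(x_1,\dots,x_j)\big|\asymp(\log n)^{-(j-1)/q}.
\]
\end{theorem}

Thus higher-order interactions are easier to separate from the environment than pair interactions. For $q=3$, the exponent is $2/3$ for triples and $1/3$ for pairs.

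The last theorem shows that Theorem \ref{t:id} fails with a hard core, and also if $o(t^2)$ is replaced by $\eta t^2$.

\begin{theorem}\label{t:no}
Let $\varphi\in C_c^\infty((0,R))$ and $\eta>0$. Suppose that either
\begin{enumerate}
\item[(i)] $\gamma$ is bounded below and equals $+\infty$ on some interval $(0,r_0]$, or
\item[(ii)] $\gamma\ge\sigma$ on $(0,R]$ for some $\sigma>0$.
\end{enumerate}
For every small enough $\delta>0$ there is a stationary triple $(\bX,V_0,V_1)$ such that $\bX$ is Gibbs in $\R^d$ both for $(V_0,\gamma)$ and for $(V_1,\gamma+\delta\varphi)$. In case (i), $|V_0|,|V_1|\le\eta$. In case (ii), both environments satisfy $\log\E e^{tV_o^*}\le\eta t^2$ for all integers $t\ge1$.
\end{theorem}

\begin{remark}\rm
The rates mark a limit on the information in the data; \eqref{est} is not proposed for small samples. The least favourable environments constructed below are discontinuous. We do not determine the minimax rate for smooth environments, or for potentials that are singular at the origin.
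\end{remark}

\section{Identifiability}\label{s:id}

\begin{proof}[Proof of Theorem \ref{t:id}]
Fix a cube $Q'$, and a bounded set $Q$ containing all points within distance $R$ of $Q'$. By \eqref{gnz}, the law of $\bX$ determines, for almost every $\bx\in(Q')^k$, the quantity
\[
e^{-H(\bx)}\,\E\big[e^{\sum_aV(x_a)}\,\one(\bX\cap Q=\emptyset)\big].
\]
Let $\bar V$ be the essential supremum of $|V|$ on $Q$. Since $\pi_Q>0$, there is $b$ such that $p=\P(\bX\cap Q=\emptyset,\ \bar V\le b)>0$. For almost every $\bx$, the expectation above lies between $pe^{-kb}$ and $\E e^{k\bar V}=e^{o(k^2)}$. The same holds for $\bX'$. Hence there are finite constants $\eta_k=o(k^2)$ such that
\[
|H(\bx)-H'(\bx)|\le\eta_k\qquad\text{for almost every }\bx\in(Q')^k.
\]
By induction on $j$, the difference $D_j=U_j-U_j'$ is essentially bounded on $(Q')^j$.

Integrate the last inequality against $\mu^{\otimes k}$, where $\mu$ is an absolutely continuous probability measure on $Q'$. This gives
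\[
\sum_{j=2}^q\binom kj\int D_j\dd\mu^{\otimes j}=o(k^2).
\]
The left side is a polynomial in $k$, so each integral vanishes. By homogeneity this remains true for $\mu=\sum_{a\le j}t_a\one_{E_a}\mathrm dx$, with $t_a\ge0$ and $E_a\subset Q'$. The coefficient of $t_1\cdots t_j$ gives $\int_{E_1\times\dots\times E_j}D_j=0$. As $Q'$ is arbitrary, $D_j=0$ almost everywhere.

For the second assertion, let $F,f\ge0$ be bounded, with $f$ compactly supported. By \eqref{gnz},
\[
\E\Big[F(\bX)\Big(\int fe^V\Big)^k\Big]=\E\sum^{\neq}_{\bx\in\bX^k}F(\bX\setminus\bx)\,e^{H(\bx\mid\bX\setminus\bx)}\prod_af(x_a).
\]
The right side depends only on the law of $\bX$ and on the potentials. By \eqref{gnz}, it is unchanged when the potentials are modified on null sets. For bounded $V$ we may sum the exponential series. This determines $\E[F(\bX)\exp(-\int fe^V)]$, and hence the joint law.
\end{proof}

\section{Strong consistency}\label{s:up}

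\subsection{An error bound for the cluster estimator}

Write $\pi_i=\pi_{Q_i}$, and let $\bar V_i$ be the essential supremum of $|V|$ on $Q_i$. For a gauge $\Lambda$ and a number $L\ge1$, consider the conditions
\begin{equation}\label{ab}
n^{-d}\!\!\sum_{z\in\{0,\dots,n-1\}^d}\!\!e^{tV_z^*}\le e^{L\Lambda(t)}\quad(t=1,2,\dots),\qquad n^{-d}\sum_i\pi_ie^{-\bar V_i}\ge e^{-L}.
\end{equation}
Put
\[
I_k=\frac1{k!}\int_{B(o,\rho_k)^k}e^{-H(\bx)}\dd\bx,\qquad\omega(r,h)=\sup_{s>0,\ |s-r|\le h}|\gamma(s)-\gamma(r)|.
\]
If $\gamma$ is admissible, then $0<I_k<\infty$.

\begin{proposition}\label{p:up}
Let $\bX$ be pairwise Gibbs in $W_n$ with admissible $\gamma$, and let $n\ge16$. There is an event $\mathcal E_n$ with $\P(\mathcal E_n^c)\le Cn\exp(-n^{1/4}/5)$, where $C$ depends only on $R$, on which \eqref{ab} implies the following.
\begin{enumerate}
\item We have $\widehat k\ge k$ for every integer $1\le k\le\sqrt{\log n}$ such that
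\[
n^dI_k^2\exp\Big(-2kL-k^2\sup_{s\ge\rho_k}\gamma(s)\Big)\ge4\sqrt n .
\]
\item If $\widehat k$ is defined, then for all $r\in(0,R]$,
\[
|\widehat\gamma_n(r)-\gamma(r)|\le C_{L,\Lambda}\,\Lambda(\widehat k)/\widehat k^{\,2}+\omega(r,5\rho_{\widehat k}).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Condition on $V$ and $\bX\setminus\bigcup_iQ_i$. The cubes are more than $R$ apart, so by \eqref{dlr} the configurations $\bX\cap Q_i$ are independent. Thus $T=T_k(s)$ is a sum of independent Bernoulli variables. Let $S=S_k(s)$ be its conditional mean. Bernstein's inequality gives
\[
\P\big(|T-S|>S/2+n^{1/4}\big)\le2\exp(-n^{1/4}/5).
\]
Let $\mathcal E_n$ be the event that no such deviation occurs for any of the at most $Cn$ pairs $(k,s)$. On $\mathcal E_n$,
\begin{equation}\label{conc}
S\ge4\sqrt n\ \Rightarrow\ T\ge\sqrt n,\qquad T\ge\sqrt n\ \Rightarrow\ S/3\le T\le3S.
\end{equation}

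The two balls in $Q_i$ are disjoint, and lie at distance more than $R$ from the complement of $Q_i$. The $k^2$ distances between the two clusters belong to $[s-2\rho_k,s+2\rho_k]$. Let $\gamma^-$ and $\gamma^+$ be the infimum and supremum of $\gamma$ on this interval. By \eqref{dlr},
\[
I_k^2e^{-k^2\gamma^+}\sum_i\pi_ie^{-2k\bar V_i}\le S_k(s)\le I_k^2e^{-k^2\gamma^-}\sum_ie^{2k\bar V_i}.
\]
By \eqref{ab}, the sum on the right is at most $n^de^{L\Lambda(2k)}\le n^de^{4L\Lambda(k)}$. There are at most $n^d$ cubes and $\pi_i\le1$, so Jensen's inequality shows that the sum on the left is at least
\[
\sum_i(\pi_ie^{-\bar V_i})^{2k}\ge n^de^{-2kL}.
\]
With \eqref{conc}, this proves the first assertion.

For the second, note that $\gamma^\pm=0$ when $s=R+1$, and that $|\gamma^\pm-\gamma(r)|\le\omega(r,5\rho_k)$ when $s=[r]_k$. The factor $n^dI_k^2$ cancels in \eqref{est}. We conclude by \eqref{conc} and the inequality $k\le\Lambda(k)/\Lambda(1)$.
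\end{proof}

If $\gamma\le M$, then $I_k\ge|B(o,\rho_k)|^ke^{-Mk^2/2}/k!\ge e^{-Ck^2}$. The first assertion then gives $\widehat k\ge c\sqrt{\log n}$ for large $n$. If $\gamma$ is also H\"older near $[r_1,r_2]$, the term $\omega$ is exponentially small in $\widehat k$. The monotonicity properties of $\Lambda$ therefore give, on $\mathcal E_n$ and under \eqref{ab},
\begin{equation}\label{rate}
\sup_{r_1\le r\le r_2}|\widehat\gamma_n(r)-\gamma(r)|\le C\varepsilon_n .
\end{equation}

\subsection{Proof of Theorem \ref{t:sc}}

For the first part, take
\[
\Lambda(t)=t+t^2\sup_{s\ge t}s^{-2}\log\E e^{sV_o^*}.
\]
This is a gauge, because $s^{-1}\log\E e^{sV_o^*}$ is non-decreasing. It is $o(t^2)$, and $\E e^{tV_o^*}\le e^{\Lambda(t)}$. For the second part, take the given gauge.

Apply the multiparameter ergodic theorem \cite{Kre} to the integrable variables $\sum_{t\ge1}t^{-2}e^{tV_z^*-\Lambda(t)}$. Their averages over $\{0,\dots,n-1\}^d$ are almost surely bounded in $n$. This gives the first condition in \eqref{ab}, with a finite random $L$. Apply the same theorem to the positive, bounded, stationary variables $\pi_ie^{-\bar V_i}$. Their averages have an almost surely positive limit, which gives the second condition for large $n$.

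By the Borel--Cantelli lemma, $\mathcal E_n$ occurs for all large $n$. Each fixed $k$ eventually satisfies the first condition of Proposition \ref{p:up}, so $\widehat k\to\infty$. The second assertion of that proposition now gives part 1, and \eqref{rate} gives part 2.\qed

\subsection{Upper bounds in Theorems \ref{t:mm} and \ref{t:q}}

Let $\gamma\in\Gamma$ and $V\in\mathcal V_n(\Lambda)$. There are at least $cn^d$ cubes, and $\sum_ie^{\bar V_i}\le n^de^{\Lambda(1)}$. So at least half of the cubes have $\bar V_i\le C$, and therefore $\pi_i\ge c$. Hence \eqref{ab} holds with a constant $L$, and \eqref{rate} holds uniformly over the class. Since $|\widehat\gamma_n|\le d\log n$, the event $\mathcal E_n^c$ contributes $o(\varepsilon_n)$ to the risk. This is the upper bound in Theorem \ref{t:mm}.

For Theorem \ref{t:q}, assume $x_1=o$ and take $k=\lfloor c(\log n)^{1/q}\rfloor$. For $\bm\in\{0,k,\dots,qk\}^j$, let $T(\bm)$ count the cubes $Q_i$ with exactly $m_a$ points in $B(c_i+x_a,\rho_k)$ for each $a$, and no other point. For large $n$, the energy of such a configuration differs by $\mathcal O(k^q\rho_k^\alpha)=\mathcal O(1)$ from
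\[
P(\bm)=\sum_{2\le b_1+\dots+b_j\le q}\ \prod_a\binom{m_a}{b_a}\ U_{b_1+\dots+b_j}\big(x_1^{(b_1)},\dots,x_j^{(b_j)}\big),
\]
where $x^{(b)}$ means $x$ repeated $b$ times. Since $|V|\le B$, we have $\pi_i\asymp1$. By \eqref{dlr}, the conditional mean $S(\bm)$ of $T(\bm)$ satisfies
\[
\log S(\bm)=d\log n+\sum_a\log\frac{|B(o,\rho_k)|^{m_a}}{m_a!}-P(\bm)+\mathcal O(k).
\]
In particular $S(\bm)\ge n^de^{-Ck^q}\ge4\sqrt n$ if $c$ is small. As in \eqref{conc}, the same expansion holds for all the $\log T(\bm)$, outside an event of probability $\mathcal O(\exp(-n^{1/4}/5))$.

Lagrange interpolation gives numbers $\ell_0,\dots,\ell_q=\mathcal O(1/k)$ such that
\[
p(1)-p(0)=\sum_{b=0}^q\ell_b\,p(bk)
\]
for every polynomial $p$ of degree at most $q$. In particular $\sum_b\ell_b=0$. Define
\[
\widehat U=-\sum_{\mathbf b\in\{0,\dots,q\}^j}\ell_{b_1}\cdots\ell_{b_j}\log T(k\mathbf b),
\]
truncated to $[0,M]$, and set $\widehat U=0$ if a count vanishes. As $j\ge2$, this linear combination annihilates functions of a single $m_a$. It maps $P$ to its mixed unit difference at the origin, which is $U_j(x_1,\dots,x_j)$. The remainder contributes $\mathcal O(k^{1-j})$, as required.\qed

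\section{Lower bounds and non-identifiability}\label{s:low}

\subsection{Three lemmas}

We use the Tur\'an--Nazarov inequality \cite{Naz}. Let $P(y)=\sum_{a=1}^Np_ae^{\theta_ay}$ with real $\theta_a$, let $I$ be an interval, and let $E\subset I$ have positive measure. Then, for an absolute constant $C_0$,
\begin{equation}\label{naz}
\sup_I|P|\le e^{|I|\max_a|\theta_a|}\,\big(C_0|I|/|E|\big)^{N-1}\sup_E|P| .
\end{equation}

\begin{lemma}\label{l:quad}
There is an absolute constant $C_1$ with the following property. Let $v\ge0$ and $K\ge1$, and let $\Theta\subset[-K,K]$ have at most $2K+1$ elements. Then there is a finitely supported probability measure $\nu$ on $\{|y|\le C_1(\sqrt{vK}+vK)\}$ such that
\[
\int e^{\theta y}\,\nu(\mathrm dy)=e^{v\theta^2/2}\qquad(\theta\in\Theta).
\]
\end{lemma}

\begin{proof}
Assume $v>0$. Let $Z$ be centred normal with variance $v$, and put $s=\sqrt{vK}$ and $y_0=C_1(s+vK)$. The vectors of exponential moments of probability measures on $[-y_0,y_0]$ form a compact convex set. By the separation theorem and Carath\'eodory's theorem, it suffices to prove that $\E P(Z)\ge0$ for every real exponential sum $P$ with exponents in $\Theta\cup\{0\}$ that is non-negative on $[-y_0,y_0]$.

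Let $\mu=\E[P(Z)\one(|Z|\le s)]$. On $[-s,s]$ the density of $Z$ is at least $(2\pi v)^{-1/2}e^{-K/2}$. By Markov's inequality, $P\le3e^{K/2}\mu$ on a subset of $[-s,s]$ of measure at least $s$. For $|y|\ge y_0$, inequality \eqref{naz} on $[-|y|,|y|]$ gives
\[
|P(y)|\le3e^{K/2}\mu\;e^{2K|y|}\,(2C_0|y|/s)^{2K+1}\le\mu\,e^{y^2/(4v)}.
\]
The last step holds for large $C_1$, because $2K|y|\le2y^2/(C_1v)$, $y^2/v=K(y/s)^2$ and $|y|/s\ge C_1$. Therefore
\[
\E[|P(Z)|\one(|Z|>y_0)]\le\sqrt2\,\mu\,\P(\sqrt2\,|Z|>y_0)\le\mu ,
\]
and so $\E P(Z)\ge0$.
\end{proof}

\begin{lemma}\label{l:pow}
For each $j\ge1$ there are $a_j,C_j'>0$ with the following property. For $0<a\le a_j$ and every integer $k\ge1$, there is a positive function $G$ on the integers $|m|\le k$ such that, for each $|b|\le a$,
\[
G(m)\exp\big(b\,m^j/k^{j-1}\big)=\int e^{my}\,\nu_b(\mathrm dy)\qquad(|m|\le k),
\]
where $\nu_b$ is a finitely supported probability measure on $\{|y|\le C_j'a^{2^{1-j}}\}$.
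\end{lemma}

\begin{proof}
For $j=1$, take $G=1$ and the point mass at $b$. For $j\ge2$, put
\[
\theta_\pm(m)=\tfrac12\big(m^{j-1}/k^{j-2}\pm m\big)\in[-k,k],
\]
so that $\theta_+^2-\theta_-^2=m^j/k^{j-2}$. Lemma \ref{l:quad}, with $v=2(a\pm b)/k$, gives independent variables $\zeta_\pm$ bounded by $C\sqrt a$ such that
\[
\exp\Big(\frac{a(\theta_+^2+\theta_-^2)}k+\frac{b\,m^j}{k^{j-1}}\Big)=\E e^{\zeta_+\theta_++\zeta_-\theta_-}=\E\exp\Big(\frac{b'm^{j-1}}{k^{j-2}}+y'm\Big).
\]
Here $b'=(\zeta_++\zeta_-)/2$ and $y'=(\zeta_+-\zeta_-)/2$. Let $G'$ and $\nu'_{b'}$ be given by the case $j-1$, with $C\sqrt a$ in place of $a$. Take $G=G'\exp(a(\theta_+^2+\theta_-^2)/k)$, and let $\nu_b$ be the mixture of the measures $\nu'_{b'}$ shifted by $y'$.
\end{proof}

For $\varphi\in C_c^\infty((0,R))$, put
\[
\varphi_j(x_1,\dots,x_j)=\prod_{a<b}\varphi(\|x_a-x_b\|).
\]

\begin{lemma}\label{l:dec}
For each $j\ge2$ there is a countable family $(w_l,g_l)$, invariant under translations by $\Z^d$, with the following properties. The $w_l$ are non-zero real numbers. The $g_l:\R^d\to\{-1,0,1\}$ are measurable, with supports of diameter at most $R$. For every finite $\bx$,
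\[
\sum_{\by\subset\bx,\ |\by|=j}\varphi_j(\by)=\sum_lw_l\,m_l(\bx)^j,\qquad\text{where }m_l(\bx)=\sum_{x\in\bx}g_l(x).
\]
Finally, if $\mathcal L_z$ is the set of $l$ such that the support of $g_l$ meets $z+[0,1]^d$, then $\sum_{l\in\mathcal L_z}|w_l|^\kappa<\infty$ for every $\kappa>0$.
\end{lemma}

\begin{proof}
Apply to each variable of $\varphi_j$ a smooth $\Z^d$-periodic partition of unity, subordinate to small open cubes. If the cubes are small enough, each non-zero piece is supported in a product of $j$ disjoint cubes whose union has diameter at most $R$. There are finitely many pieces modulo $\Z^d$.

Expand each piece in a real Fourier series on its product of cubes. The terms have the form $w\prod_af_a(x_a)$, where $|f_a|\le1$ and $f_a$ vanishes outside the $a$th cube. The coefficients decay faster than any power. Next, write the positive and negative parts of each $f_a$ in binary digits, as $\sum_{p\ge1}2^{-p}\one_{E_p}$. This represents $\varphi_j$ pointwise as a sum of terms $w\prod_a\one_{E_a}(x_a)$, with $E_1,\dots,E_j$ disjoint. The numbers $|w|^\kappa$ are summable over one period for every $\kappa>0$.

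Since $\varphi_j$ vanishes on the diagonals, its sum over subsets of $\bx$ is $1/j!$ times its sum over $\bx^j$. Each term contributes a multiple of
\[
\prod_a\bx(E_a)=\frac1{2^jj!}\sum_{s\in\{\pm1\}^j}s_1\cdots s_j\Big(\sum_as_a\,\bx(E_a)\Big)^j.
\]
Take for the $g_l$ the functions $\sum_as_a\one_{E_a}$.
\end{proof}

\subsection{Exchanging interaction for heterogeneity}

Let $H_0$ be an energy, and let $H_1$ be obtained from it by adding $\delta\varphi_j$ to $U_j$. For $k\le\infty$, let $\G_k$ be the set of configurations in which every subset of diameter at most $R$ has at most $k$ points. On $\G_k$ we have $|m_l|\le k$.

Suppose that we have probability measures $\nu_l^0,\nu_l^1$, depending on $l$ only through $w_l$, whose transforms $F_l^i(m)=\int e^{my}\nu_l^i(\mathrm dy)$ satisfy
\begin{equation}\label{ratio}
F_l^1(m)=e^{\delta w_lm^j}F_l^0(m)\qquad\text{for all integers }|m|\le k.
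\end{equation}
For $k<\infty$, assume that $\nu_l^i$ is supported in $[-b_l,b_l]$, with $\sum_{l\in\mathcal L_z}b_l\le b<\infty$. For $k=\infty$, assume that the $\nu_l^i$ are centred normal laws, possibly degenerate, with variances at most $2\delta|w_l|$.

By \eqref{ratio} and Lemma \ref{l:dec}, the conditional intensity
\[
\lambda^*(u,\bx)=\one(\bx\cup u\in\G_k)\,e^{-H_i(u\mid\bx)}\prod_l\frac{F_l^i(m_l(\bx\cup u))}{F_l^i(m_l(\bx))}
\]
is the same for $i=0$ and $i=1$. Let $\bY\subset D$ be a process in $\G_k$ with conditional intensity $\lambda^*$ in $D$. For $D=W_n$ and $k<\infty$, it is the process with density proportional to $\one_{\G_k}e^{-H_0}\prod_lF_l^0(m_l)$. Given $\bY$, draw independent variables $\zeta_l^i$ with laws
\[
e^{m_l(\bY)y}\,\nu_l^i(\mathrm dy)\big/F_l^i(m_l(\bY)),
\]
and set $V_i=\sum_l\zeta_l^ig_l$. The series converges absolutely and locally uniformly, almost surely. If $k<\infty$, then $|V_i|\le b$.

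\begin{proposition}\label{p:ex}
For $i=0,1$, given $V_i$, the process $\bY$ has conditional intensity $\one(\bx\cup u\in\G_k)\exp(V_i(u)-H_i(u\mid\bx))$ in $D$.
\end{proposition}

\begin{proof}
Let $K_i(\bx,\mathrm d\zeta)$ be the law of $(\zeta_l^i)_l$ given $\bY=\bx$. Adding a point $u$ changes $m_l$ by $g_l(u)$. Hence, for $\bx\cup u\in\G_k$,
\[
K_i(\bx\cup u,\mathrm d\zeta)=e^{\sum_l\zeta_lg_l(u)}\prod_l\frac{F_l^i(m_l(\bx))}{F_l^i(m_l(\bx\cup u))}\ K_i(\bx,\mathrm d\zeta).
\]
For $k<\infty$ this holds because the product of the coordinate densities converges uniformly. For $k=\infty$ it is the Cameron--Martin formula. The GNZ formula for $\bY$ now gives, for $h\ge0$,
\begin{align*}
\E\sum_{u\in\bY}h(u,\bY\setminus u,\zeta^i)&=\E\int_D\lambda^*(u,\bY)\int h(u,\bY,\zeta)\,K_i(\bY\cup u,\mathrm d\zeta)\dd u\\
&=\E\int_Dh(u,\bY,\zeta^i)\,\one(\bY\cup u\in\G_k)\,e^{V_i(u)-H_i(u\mid\bY)}\dd u.\qedhere
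\end{align*}
\end{proof}

\paragraph{The pairwise construction.} For $j=q=2$, put $v_l=2\delta|w_l|$. If $w_l>0$, let $\nu_l^0$ be the point mass at $0$, and let $\nu_l^1$ have transform $e^{v_lm^2/2}$ for the integers $|m|\le3k$. It is given by Lemma \ref{l:quad} if $k<\infty$, and it is normal if $k=\infty$. If $w_l<0$, exchange the two roles. Then \eqref{ratio} holds, and for $k<\infty$,
\begin{equation}\label{sup}
|V_i|\le b=C\big(\sqrt{\delta k}+\delta k\big).
\end{equation}

\begin{lemma}\label{l:mom}
In the pairwise construction, suppose that the potential $\gamma_0$ of $H_0$ satisfies $\gamma_0\ge\sigma>0$ on $(0,R]$. If $\delta$ is small enough, then $\lambda^*$ is bounded and, for all integers $1\le t\le k$,
\[
\log\E\exp\big(t(V_i)_z^*\big)\le C\big(\sqrt\delta\,t+\delta t^2\big).
\]
The constant, and the threshold for $\delta$, do not depend on $k$, $D$ or $z$.
\end{lemma}

\begin{proof}
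If $g_l(u)\ne0$, then $|m_l(\bx)|\le\bx(B(u,R))$, the ball being closed. Therefore, for small $\delta$,
\[
\lambda^*(u,\bx)\le\exp\big(C\delta-(\sigma-C\delta)\,\bx(B(u,R))\big)\le2\exp\big(-\tfrac\sigma2\,\bx(B(u,R))\big).
\]
By the iterated GNZ formula, a given set of diameter at most $R$ contains $a$ or more points of $\bY$ with probability at most $(C^a/a!)\,e^{-\sigma a(a-1)/4}$. Let $N$ be the number of points of $\bY$ within distance $R$ of $z+[0,1]^d$. This region is covered by boundedly many such sets, so $N$ has Gaussian tails:
\begin{equation}\label{subg}
\log\E e^{\theta N}\le C(\theta+\theta^2)\qquad(\theta\ge0).
\end{equation}

Let $l\in\mathcal L_z$, and let $\zeta$ be the non-degenerate one of $\zeta_l^0,\zeta_l^1$. Since $|m_l\pm2t|\le3k$, we have $\E[e^{\pm2t\zeta}\mid\bY]=e^{2v_lt^2\pm2v_ltm_l}$. Put $y=2v_lt(t+N)$. From $e^{t|\zeta|}\le1+|e^{t\zeta}-e^{-t\zeta}|$ and the Cauchy--Schwarz inequality,
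\[
\E[e^{t|\zeta|}\mid\bY]\le1+\sqrt{2(e^y-1)}\le e^{\sqrt{2y}+y/2}\le\exp\big((2\sqrt{v_l}+v_lt)(t+N)\big).
\]
Now $(V_i)_z^*\le\sum_{l\in\mathcal L_z}|\zeta_l^i|$, and the terms are independent given $\bY$. Hence
\[
\E\big[e^{t(V_i)_z^*}\mid\bY\big]\le\exp\big(C(\sqrt\delta+\delta t)(t+N)\big).
\]
Apply \eqref{subg} with $\theta=C(\sqrt\delta+\delta t)\le2C\sqrt\delta\,t$.
\end{proof}

\subsection{Lower bounds in Theorems \ref{t:mm} and \ref{t:q}}

Take $D=W_n$ and $\sigma=M/2$. Let $H_0$ have the single potential $U_q=\sigma\one(\text{diameter}\le R)$. Choose $0\le\varphi\le1$ such that $\varphi_j=1$ at the argument to be estimated. For small $\delta$, both energies belong to the class considered, and the two target values differ by $\delta$.

Let $P_{V,i}$ be the free boundary law in $W_n$ with environment $V$ and energy $H_i$. By Proposition \ref{p:ex}, the law of $\bY$ given $V_i$ is $P_{V_i,i}(\,\cdot\mid\G_k)$. Counting the $(k+1)$-point subsets of diameter at most $R$ by \eqref{gnz}, we get, for $|V|\le b$,
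\begin{equation}\label{cap}
P_{V,i}(\G_k^c)\le Cn^d\exp\Big((k+1)b-\sigma\binom{k+1}q\Big).
\end{equation}

Suppose that the right side of \eqref{cap} is at most $1/8$, and that each $V_i$ belongs to the prescribed class of environments with probability at least $7/8$. For any set $\mathcal A$ of configurations, taking suprema over this class,
\[
\P(\bY\in\mathcal A)\le\sup_VP_{V,0}(\mathcal A)+\tfrac14,\qquad\P(\bY\notin\mathcal A)\le\sup_VP_{V,1}(\mathcal A^c)+\tfrac14 .
\]
So the two suprema add up to at least $1/2$. Let $\mathcal A$ be the set where a given estimator is closer to the target under $H_1$ than to the target under $H_0$. It follows that the maximal risk of the estimator is at least $\delta/8$. It remains to choose $k$, $\delta$ and the measures.

\paragraph{Theorem \ref{t:q}.} Take $k=\lceil C_2(\log n)^{1/q}\rceil$ and $\delta=ck^{1-j}$. Apply Lemma \ref{l:pow} with $a=c|w_l|$, and let $\nu_l^0=\nu_0$ and $\nu_l^1=\nu_{cw_l}$. Then \eqref{ratio} holds, and for small $c$,
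\[
|V_i|\le C_j'\sum_{l\in\mathcal L_o}(c|w_l|)^{2^{1-j}}\le B .
\]
For large $C_2$, the right side of \eqref{cap} tends to zero. Since $\delta\asymp(\log n)^{-(j-1)/q}$, the theorem is proved.

\paragraph{Theorem \ref{t:mm}.} Use the pairwise construction with $k=\lceil C_2\sqrt{\log n}\rceil$, where $C_2\ge1$ and $\sigma C_2^2>4d$. Take
\[
\delta=c\,\Lambda(k)/k^2,
\]
so that $\delta\asymp\varepsilon_n$ and $\delta\le c\Lambda(1)$. For small $c$, \eqref{sup} gives $b\le\sigma k/4$. The right side of \eqref{cap} is then at most $Cn^de^{-\sigma k^2/4}$, which tends to zero.

For $t\le k$ we have $\delta t^2\le c\Lambda(t)$, and we use Lemma \ref{l:mom}. For $t>k$ we have $\delta k\le c\Lambda(t)/t$, and we use \eqref{sup}. Since $\Lambda(t)\ge\Lambda(1)t$, both cases give
\[
\log\E\exp\big(t(V_i)_z^*\big)\le C\sqrt c\,\Lambda(t)\qquad(t=1,2,\dots).
\]
Markov's inequality, applied to the averages of $\exp(t(V_i)_z^*)-1$, yields
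\[
\P\big(V_i\notin\mathcal V_n(\Lambda)\big)\le\sum_{t\ge1}\frac{e^{C\sqrt c\,\Lambda(t)}-1}{e^{\Lambda(t)}-1}.
\]
This bound does not depend on $n$, and it tends to zero with $c$ by dominated convergence. So it is at most $1/8$ for small $c$, which proves the lower bound. The last assertion of the theorem follows because $\Lambda(t)/t^2$ is monotone.\qed

\subsection{Proof of Theorem \ref{t:no}}

Use the pairwise construction with $D=\R^d$ and $\gamma_0=\gamma$. In case (i), take $k$ finite and so large that every configuration respecting the hard core belongs to $\G_k$. In case (ii), take $k=\infty$. In both cases the indicator of $\G_k$ imposes no additional constraint.

The intensity $\lambda^*$ is that of a $\Z^d$-periodic pairwise interaction of finite range. It is bounded, by the hard core in case (i) and by Lemma \ref{l:mom} in case (ii). The Gibbs measures of such an interaction form a non-empty convex set, compact for local convergence \cite{Pre}. By the Markov--Kakutani theorem one of them is $\Z^d$-invariant, and we take it as the law of $\bY$.

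The triple $(\bY,V_0,V_1)$ is then $\Z^d$-invariant. By Proposition \ref{p:ex}, $\bY$ is Gibbs both for $(V_0,\gamma)$ and for $(V_1,\gamma+\delta\varphi)$. Translate the triple by an independent uniform vector of $[0,1]^d$. This makes it stationary and preserves both GNZ formulas.

In case (i), \eqref{sup} gives $|V_i|\le\eta$ for small $\delta$. In case (ii), a translated unit cube is covered by $2^d$ lattice cubes. H\"older's inequality and Lemma \ref{l:mom} then give $\log\E\exp(t(V_i)_o^*)\le C\sqrt\delta\,t^2\le\eta t^2$ for small $\delta$.\qed

\end{document}
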